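# Mean-Field Multi-Agent Reinforcement Learning without the Curse of Horizon: A Shadowing Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-agent reinforcement learning (MARL) on a *network of states* models traffic, ride-sharing and data routing, where the horizon must be long enough for agents to cross the network. Known comparisons between decentralized policies and a central controller deteriorate quickly with the horizon, unless the problem is convex or its dynamics is stable.

This paper gives a comparison that requires neither property. Consider $N$ agents, a horizon $H$, and a bounded-degree network $\mathcal S$ whose states hold at most $d$ agents each. We prove that decentralized execution loses only $\mathcal O(\log^{7/2}(NH|\mathcal S|)/\sqrt d)$ per agent and per step. The rewards are arbitrary Lipschitz functions of the local occupancy, and the uncongested dynamics is an arbitrary time-varying Markov decision process. Congestion may distort this dynamics, provided it eases when the density falls. The rate is optimal up to the power of the logarithm.

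The analysis has three components: an entropy bound for optimal value functions, a martingale inequality free of the horizon, and a shadowing theorem. The last states that the realized trajectory of *any* central controller stays close, at all states and times, to an exact mean-field flow. As a consequence, one linear program turns a single run of a centralized policy into a decentralized policy with nearly the same value.

**Keywords:** Multi-Agent Reinforcement Learning, Mean-field Control, Decentralized Execution, Shadowing

## 1 Introduction

In large cooperative systems, policies are often trained with global information and executed with local information (Lowe et al. [14]). Gu, Guo, Wei and Xu [10] study this scheme for homogeneous agents moving on a network of states. They show that the team Q-function decays at rate $\sqrt\gamma$ per hop, where $\gamma$ is the discount factor, and use this to localize an actor-critic algorithm. Their guarantee is relative to the best parameterized decentralized policy, and the localization radius must grow with the effective horizon $1/(1-\gamma)$. This leaves open how much decentralized execution loses against a central controller over long horizons.

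The usual answer goes through mean-field control. For Lipschitz models, the error is $\mathcal O(N^{-1/2})$ if the discount factor is small enough (Gu et al. [9]). Under a similar condition, Mondal et al. [15] obtain local policies with error $\mathcal O((\sqrt{|\mathcal S|}+\sqrt{|\mathcal A|})/\sqrt N)$. Otherwise the constants grow exponentially with the horizon (Gast et al. [8]), or the exponent of $N$ degrades (Motte and Pham [16]). Even when transitions are uncoupled, these arguments add one sampling error per step, so they need $N$ to grow polynomially with the horizon.

Two ways around this difficulty are known. The first assumes stability, ergodicity or weak interaction, so that errors are forgotten (Weber and Weiss [20], Bayraktar and Kara [4], Zhang et al. [21]). The second uses convexity. With concave rewards and convex constraints, the *expected* trajectory of a central controller is a feasible flow, and Jensen's inequality bounds its value. Relaxations of this kind underlie results for vehicle sharing (Banerjee et al. [3]) and restless bandits (Hong et al. [12]). Convexity is also the main hypothesis of Jackson and Lacker [13].

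Neither approach covers a slowly mixing network with economies of scale, or with roads whose capacity drops under load. There a central controller might steer the random fluctuations of the population and accumulate them into a large gain. This paper shows that decentralized agents can reproduce any such gain.

**Our work.** The central result is a shadowing theorem (Theorem 3.3). Let a controller act on $N$ copies of any finite Markov decision process (MDP), using the whole joint history. Suppose that no state-action pair is used by more than $d$ agents at once. Then, with high probability, some single-agent Markov policy has expected counts within $\sqrt d\cdot\mathrm{polylog}$ of the *realized* counts, at every state, action and time. Up to logarithms, this is the error of a single step of independent sampling.

We deduce that the centralized value, the decentralized value and the mean-field value agree up to $\mathrm{polylog}/\sqrt d$ (Theorem 5.1). A polylogarithmic number of agents per state therefore suffices on every bounded-degree network.

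**Our contribution.** The results bear on two lines of research.

For mean-field control, this is, to our knowledge, the first approximation bound that is polylogarithmic in the horizon without convexity, mixing or a small discount factor. It is also polylogarithmic in the number of states. It does restrict how congestion affects transitions, so it does not cover every Lipschitz model. Proposition 5.3 shows that some restriction is necessary, and that a logarithm of the horizon cannot be avoided.

For centralized training with decentralized execution, the results show that every centralized policy can be decentralized, however it was trained, and they give a polynomial-time procedure. We do not address the nonconvex problem of finding an optimal centralized policy.

**Notation.** $\mathcal P(\mathcal X)$ is the set of probability measures on a finite set $\mathcal X$. The letters $C,c$ denote positive absolute constants that may change from line to line. Inequalities and maxima of vectors are coordinatewise. Throughout,
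$$\ell=\log(eNH|\mathcal S||\mathcal A|).$$

## 2 Mean-field MARL with Local Congestion

### 2.1 Review of MDPs and Flows

Fix finite sets $\mathcal S$ and $\mathcal A$, a horizon $H$, and transition kernels $P_t(\cdot\mid s,a)$ for $0\le t<H$. An *array* is a real function $x_t(s,a)$. Inner products and norms of arrays run over all $(t,s,a)$. For $x\ge0$, write $x_t(s)=\sum_a x_t(s,a)$ and $x_t(a\mid s)=x_t(s,a)/x_t(s)$. The latter is an arbitrary distribution if $x_t(s)=0$.

A *flow* is an array $m\geq0$ satisfying
$$m_{t+1}(s')=\sum_{s,a}m_t(s,a)P_t(s'\mid s,a),\qquad 0\le t<H-1. \tag{2.1}$$
It lists the expected counts of agents who independently follow the policy $m_t(\cdot\mid s)$.

For a reward array $u$, the optimal value function is defined by $V^u_H=0$ and
$$V_t^u(s)=\max_a\{u_t(s,a)+P_tV^u_{t+1}(s,a)\}.$$
Dynamic programming gives
$$\max\{\langle u,m\rangle: m\text{ is a flow},\ m_0(s)=n_0(s)\ \forall s\}=\sum_s n_0(s)V_0^u(s). \tag{2.2}$$

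### 2.2 Mean-field MARL with Local Congestion

The states are the vertices of an undirected graph. Let $\mathcal N_s$ consist of $s$ and its neighbors, and let $D=\max_s|\mathcal N_s|$. Each $P_t(\cdot\mid s,a)$ is supported on $\mathcal N_s$. There are $N$ homogeneous agents with known initial counts $n^{\rm init}(s)$. Each state has room for $d$ agents, where $1\le d\le N$. Before time $0$, an agent may stay out of the system, in which case she earns nothing and occupies no state.

Let $n_t(s)$ be the number of agents in state $s$ at time $t$. Given the chosen actions, the following happens independently for each agent.

1. An agent in $s$ who chooses $a'$ *executes* an action $a\sim G_t(\cdot\mid s,a',n_t)$.
2. She earns $r_t(s,a,n_t)\in[0,1]$ and moves to $s'\sim P_t(\cdot\mid s,a)$.

Both $G_t$ and $r_t$ depend on $n_t$ only through $(n_t(y))_{y\in\mathcal N_s}$, and are defined for real occupancies. Thus $P$ is the uncongested dynamics and $G$ is the effect of congestion.

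**Value function.** Let $n_t(s,a)$ count the agents in $s$ who execute $a$. Given weights $\alpha_t\geq0$ with $\sum_t\alpha_t\le1$, define
$$R(n)=\frac1N\sum_{t,s,a}\alpha_t\,n_t(s,a)\,r_t(s,a,n_t),\qquad J=\mathbb E\big[R(n)\,\mathbf 1\{\max_{t,s}n_t(s)\le d\}\big].$$
For $d=N$ the indicator plays no role, and this is the model of [10] with $\mu_t=n_t/N$ and a factored transition kernel. Taking $d\ll N$ describes a large network in which each state holds a small part of the population.

**Policies.** A *centralized* policy makes all decisions using the entire joint history. Under a *local* policy, all agents use the same rule with independent randomization. An agent enters with a probability depending on her initial state, and then draws actions from $\pi_t(\cdot\mid s,(n_t(y))_{y\in\mathcal N_s})$. Let $V^{\rm cen}\geq V^{\rm loc}$ be the suprema of $J$ over the two classes.

By randomizing, an agent can give her executed action any law in
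$$F_t(s,n)=\operatorname{conv}\{G_t(\cdot\mid s,a',n):a'\in\mathcal A\}.$$
A flow $m$ is *feasible* if, for all $t$ and $s$,
$$m_0(s)\le n^{\rm init}(s),\qquad m_t(s)\le d,\qquad m_t(\cdot\mid s)\in F_t(s,m_t).$$
The mean-field value $V^{\rm MF}$ is the supremum of $R(m)$ over feasible flows.

The following assumptions concern occupancy vectors $n,n'\in[0,d]^{\mathcal N_s}$.

**Assumption 2.1** (Lipschitz Rewards). $|r_t(s,a,n)-r_t(s,a,n')|\le L\|n-n'\|_\infty/d$.

**Assumption 2.2** (Congestion Eases as Density Falls). There is $\kappa\in(0,1]$ such that:

(i) $F_t(s,n)=\mathcal P(\mathcal A)$ whenever $n(s)\le\kappa d$;

(ii) if $\varepsilon\in[0,1]$ and $n'\le\max\{(1-\varepsilon)n,\kappa d\}$, then $F_t(s,n')$ contains every distribution within $\ell_1$-distance $\kappa\varepsilon$ of $F_t(s,n)$.

Nothing is assumed about mixing or controllability of $P$, or about concavity of $R$. If agents interact only through rewards, Assumption 2.2 holds with $\kappa=1$.

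**Example 2.3** (Limited Capacity). Suppose that an action succeeds with probability $q(n)=\min\{1,c_t(s,n)/n(s)\}$ and is otherwise replaced by a default action $0$. Let the capacity $c_t(s,n)\ge\kappa d$ be any nonincreasing function of $\max\{n,\kappa d\}$. This allows spillback from neighbors and discontinuous drops in capacity.

Here $F_t(s,n)=\{f:1-f(0)\le q(n)\}$, and (i) is clear. In (ii), either $n'(s)\le\kappa d$, or $n'(s)\le(1-\varepsilon)n(s)$. In the second case, $q(n)\geq\kappa$ gives $q(n')\ge\min\{1,q(n)+\kappa\varepsilon\}$. Hence Assumption 2.2 holds.

## 3 Analysis of a Centrally Controlled Population

By (2.2) and duality, a trajectory is close to a flow if there is no reward array for which it earns much more than the optimal value. The array may be chosen after the trajectory is seen, so a uniform bound is needed. Section 3.1 counts value functions, Section 3.2 controls the noise tested against one function, and Section 3.3 combines the two.

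### 3.1 Entropy of Value Functions

**Lemma 3.1** (Entropy Bound). *Fix an array $h$ with $\sum_t\|h_t\|_\infty\le1$. For $\delta\in(0,1]$, the class $\{V^{h+u}:\|u\|_1\le1\}$ has a $\delta$-cover, in the supremum norm over $(t,s)$, of cardinality at most*
$$\exp\Big(\frac C\delta\log^5\frac{eH|\mathcal S|}{\delta}\Big).$$

The exponent of $1/\delta$ is essential. General linear functions of an $\ell_1$-bounded vector have entropy of order $\delta^{-2}$, which would not suffice below.

The proof (Appendix A) records the value function at a few random checkpoints. Sampling points to hit long paths is a classical idea (Haussler and Welzl [11], Ullman and Yannakakis [19]). The new difficulty is that an optimal policy depends on costs that it avoids and never visits. We handle this by also sampling checkpoints from the posterior mean of the costs.

### 3.2 A Martingale Inequality

A *controlled population* consists of at most $N$ agents with fixed initial states. Their executed actions $a_t^i$ may depend arbitrarily on the past and on extra randomness. Given the past and these actions, the next states are independent, with laws $P_t(\cdot\mid s^i_t,a^i_t)$.

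For deterministic functions $Y=(Y_t)$ on $\mathcal S$ with $Y_H=0$, define the noise and the total drift by
$$M(Y)=\sum_{i,t}\big[Y_{t+1}(s^i_{t+1})-P_tY_{t+1}(s^i_t,a^i_t)\big],\qquad \mathrm{Dr}(Y)=\sum_{i,t}\big|Y_t(s^i_t)-P_tY_{t+1}(s_t^i,a_t^i)\big|.$$

**Lemma 3.2.** *Let $\|Y\|_\infty\le\delta$, $0<\eta\le1/8$ and $x>0$. With probability at least $1-e^{-x}$,*
$$M(Y)\le 8\eta\,\mathrm{Dr}(Y)+\delta x/\eta .$$

The proof (Appendix B) combines Freedman's exponential supermartingale [7] with a telescoping of variances. Such telescoping is familiar from single-agent RL (Azar et al. [2], Zhang et al. [22]).

### 3.3 The Shadowing Property

Fix an array $g$ with $\sum_t\|g_t\|_\infty\le1$, and set
$$\|x\|_g=\|x\|_\infty+\frac dN|\langle g,x\rangle|,\qquad \Delta=C_0\big(\ell^{7/2}\sqrt d+\ell^7\big),$$
where $C_0$ is a sufficiently large absolute constant. The second term in the norm lets us match one global linear statistic in addition to all local counts.

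**Theorem 3.3** (Shadowing). *For every MDP and every controlled population with counts $n_t(s,a)$, the following holds with probability at least $1-1/N$. If $\|n\|_\infty\le d$, then there is a flow $m$ with $m_0(s)=n_0(s)$ for all $s$ and*
$$\|n-m\|_g\le\Delta.$$

The proof (Appendix C) uses chaining in the manner of Dudley [6]. At resolution $\delta$, Lemma 3.2 multiplies the entropy by $\delta$. By Lemma 3.1, all resolutions then cost the same amount, and only logarithmically many are needed.

**Remark 3.4** (Replaying the Controller Fails). The flow cannot be obtained by copying the controller's decision rules, as a standard coupling argument would do. The following example is modeled on feedback ratchets (Cao et al. [5]).

An odd number $N$ of agents walk on $\mathbb Z$. In each round every agent tosses a fair coin. The controller moves those with the majority face to the right and the others to the left. Each agent then has drift of order $N^{-1/2}$, whereas an agent who replays the recorded rules with fresh coins has no drift. After $N^2$ rounds, almost all original agents lie beyond $N^{5/4}$, and almost no replaying agents do. Theorem 3.3, with $d=N$ and $g$ the indicator of this final region, provides a different policy that keeps up.

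## 4 Algorithm Design

We return to the model of Section 2.2, and set
$$g_t(s,a)=\alpha_t\,r_t(s,a,0),\qquad \varepsilon=\frac{8|\mathcal A|\Delta}{\kappa^2d}.$$
In this section assume $\varepsilon\le1$. The algorithm matches occupancy measures by linear programming, as in apprenticeship learning (Syed et al. [18]). It then thins the flow to leave a safety margin, as in randomized rounding (Raghavan and Thompson [17]).

> **Algorithm 1: Decentralization by Shadowing**
>
> 1. **Input:** a centralized policy $\Pi$. Run it once and record the counts $n$.
> 2. **Training:** minimize $\|n-m\|_g$ over flows with $m_0(s)=n_0(s)$ for all $s$.
> 3. **Output:** the following local policy $\pi^m$.
>    - An agent starting in $s$ enters with probability $(1-\varepsilon)m_0(s)/n^{\rm init}(s)$.
>    - In state $s$ at time $t$, she observes the local occupancy and randomizes so that her executed action has law $m_t(\cdot\mid s)$. If this is impossible, she takes a fixed action.

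Step 2 is a linear program with $\mathcal O(H|\mathcal S||\mathcal A|)$ variables, and each constraint (2.1) involves a single neighborhood. In Step 3, local observations serve only to cancel the effect of congestion. If $G$ depends only on the agent's own state and its occupancy, the policy has the form $\pi_t(s,\mu_t(s))$. This is the class considered in [10], with time dependence allowed.

Call an array $n\ge0$ a *record* if, for all $t$ and $s$, we have $n_t(s)\le d$ and $\sum_yn_t(y)\le N$, and some $f\in F_t(s,n_t)$ satisfies
$$|n_t(s,a)-n_t(s)f(a)|\le\Delta\quad\text{for all }a. \tag{4.1}$$

**Proposition 4.1** (Decentralized Execution). *Under Assumptions 2.1 and 2.2, let $n$ be a record. Let $m$ be a flow with $m_0(s)\le n^{\rm init}(s)$ for all $s$ and $\|n-m\|_g\le\Delta$. Then $(1-\varepsilon)m$ is feasible, and*
$$\min\{J(\pi^m),\,R((1-\varepsilon)m)\}\ge R(n)-4(1+LD)\varepsilon.$$

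The proof is in Appendix D.

**Remark 4.2** (Estimated Kernels). Step 2 needs each $P_t(\cdot\mid s,a)$ only to $\ell_1$-accuracy $\Delta/(NH)$, which each state can obtain from polynomially many local samples. The flow of any fixed policy then changes by at most $2\Delta$ in $\|\cdot\|_g$. The guarantees therefore persist with $5\Delta$ in place of $\Delta$.

## 5 Near-Optimality of Decentralized Execution

**Theorem 5.1** (Main Theorem). *Under Assumptions 2.1 and 2.2, let*
$$\mathcal E=\frac{C(1+LD)|\mathcal A|}{\kappa^2}\cdot\frac{\log^{7/2}(eNH|\mathcal S||\mathcal A|)}{\sqrt d}.$$
*Then*
$$0\le V^{\rm cen}-V^{\rm loc}\le\mathcal E,\qquad |V^{\rm cen}-V^{\rm MF}|\le\mathcal E.$$
*If $\mathcal E<1$, then for every centralized policy $\Pi$, the output of Algorithm 1 satisfies $\mathbb E[J(\pi^m)]\ge J(\Pi)-\mathcal E$.*

The proof is in Appendix D. For the discounted problem, take $\alpha_t=(1-\gamma)\gamma^t$ and truncate at $H=\lceil\log(eN)/(1-\gamma)\rceil$. Truncation changes every normalized value by at most $1/N$, which gives the following.

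**Corollary 5.2** (Every Discount Factor). *Let $d=N$, and fix $L,D,|\mathcal A|,\kappa$. For every $\gamma\in(0,1)$, the three infinite-horizon discounted values, each multiplied by $1-\gamma$, differ by*
$$\mathcal O\Big(\frac1{\sqrt N}\log^{7/2}\frac{eN|\mathcal S|}{1-\gamma}\Big).$$

The next result marks the limits of any such theorem.

**Proposition 5.3** (Lower Bounds). *Let $d=N$ be large and even, and let $\alpha_t=1/H$.*

*(a) There is a model with three states and two actions, satisfying both assumptions with $L=1$ and $\kappa=1/4$, such that for all even $H$ with $C\le H\le e^N$,*
$$V^{\rm cen}-V^{\rm loc}\ge c\sqrt{\log H/N}.$$

*(b) There is a model with four states and two actions, whose rewards and transition probabilities are $2$-Lipschitz in $n/N$, such that $V^{\rm cen}-V^{\rm loc}\ge1/20$ for all $H\ge C\log N$.*

By (a), the exponent of $d$ is optimal and a logarithm of $H$ is necessary. We do not determine its optimal power. By (b), Assumption 2.2 cannot be replaced by Lipschitz continuity. The proof is in Appendix E.

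## References

[1] N. Alon, S. Ben-David, N. Cesa-Bianchi, D. Haussler. Scale-sensitive dimensions, uniform convergence, and learnability. *J. ACM* 44, 1997.

[2] M. G. Azar, R. Munos, H. J. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Mach. Learn.* 91, 2013.

[3] S. Banerjee, D. Freund, T. Lykouris. Pricing and optimization in shared vehicle systems: an approximation framework. *Oper. Res.* 70, 2022.

[4] E. Bayraktar, A. D. Kara. Infinite horizon average cost optimality criteria for mean-field control. *SIAM J. Control Optim.* 62, 2024.

[5] F. J. Cao, L. Dinis, J. M. R. Parrondo. Feedback control in a collective flashing ratchet. *Phys. Rev. Lett.* 93, 2004.

[6] R. M. Dudley. The sizes of compact subsets of Hilbert space and continuity of Gaussian processes. *J. Funct. Anal.* 1, 1967.

[7] D. A. Freedman. On tail probabilities for martingales. *Ann. Probab.* 3, 1975.

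[8] N. Gast, B. Gaujal, J.-Y. Le Boudec. Mean field for Markov decision processes: from discrete to continuous optimization. *IEEE Trans. Automat. Control* 57, 2012.

[9] H. Gu, X. Guo, X. Wei, R. Xu. Mean-field controls with Q-learning for cooperative MARL: convergence and complexity analysis. *SIAM J. Math. Data Sci.* 3, 2021.

[10] H. Gu, X. Guo, X. Wei, R. Xu. Mean-field multi-agent reinforcement learning: a decentralized network approach. arXiv:2108.02731.

[11] D. Haussler, E. Welzl. ε-nets and simplex range queries. *Discrete Comput. Geom.* 2, 1987.

[12] Y. Hong, Q. Xie, Y. Chen, W. Wang. Unichain and aperiodicity are sufficient for asymptotic optimality of average-reward restless bandits. arXiv:2402.05689.

[13] J. Jackson, D. Lacker. Approximately optimal distributed stochastic controls beyond the mean field setting. arXiv:2301.02901.

[14] R. Lowe, Y. Wu, A. Tamar, J. Harb, P. Abbeel, I. Mordatch. Multi-agent actor-critic for mixed cooperative-competitive environments. *NeurIPS*, 2017.

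[15] W. U. Mondal, V. Aggarwal, S. V. Ukkusuri. On the near-optimality of local policies in large cooperative multi-agent reinforcement learning. *Trans. Mach. Learn. Res.*, 2022.

[16] M. Motte, H. Pham. Quantitative propagation of chaos for mean field Markov decision process with common noise. *Electron. J. Probab.* 28, 2023.

[17] P. Raghavan, C. D. Thompson. Randomized rounding. *Combinatorica* 7, 1987.

[18] U. Syed, M. Bowling, R. E. Schapire. Apprenticeship learning using linear programming. *ICML*, 2008.

[19] J. D. Ullman, M. Yannakakis. High-probability parallel transitive-closure algorithms. *SIAM J. Comput.* 20, 1991.

[20] R. R. Weber, G. Weiss. On an index policy for restless bandits. *J. Appl. Probab.* 27, 1990.

[21] Y. Zhang, G. Qu, P. Xu, Y. Lin, Z. Chen, A. Wierman. Global convergence of localized policy iteration in networked multi-agent reinforcement learning. arXiv:2211.17116.

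[22] Z. Zhang, X. Ji, S. S. Du. Is reinforcement learning more difficult than bandits? A near-optimal algorithm escaping the curse of horizon. *COLT*, 2021.

# Appendix

## A Proof of Lemma 3.1

Call a pair $p=(t,s)$ with $t<H$ a *point*, and let $\nu=H|\mathcal S|$ be the number of points. A path visits each point at most once, so all functions in the class take values in $[-2,2]$.

Points $p_1,\dots,p_k$ are *$\delta$-shattered* if there are levels $z_1,\dots,z_k$ such that, for each $\sigma\in\{\pm1\}^k$, some function $V^\sigma$ in the class satisfies
$$\sigma_j(V^\sigma(p_j)-z_j)\ge\delta\quad\text{for all }j.$$
Let $\mathrm{fat}(\delta)$ be the largest such $k$. By Alon et al. [1, Lemma 3.5], a class of $[-2,2]$-valued functions on $\nu$ points has a supremum-norm $\delta$-cover whose log-cardinality is at most $C(1+\mathrm{fat}(\delta/4))\log^2(e\nu/\delta)$. It thus suffices to prove
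$$\mathrm{fat}(\delta)\le C\delta^{-1}\log^3(e\nu/\delta). \tag{A.1}$$

Take $k$ shattered points, with witnesses $V^\sigma=V^{h+u^\sigma}$. Put
$$w_\sigma(t,s)=\max_a|u_t^\sigma(s,a)|,\qquad \rho=\frac{\delta}{12+8\log H}.$$
Then $\sum_pw_\sigma(p)\le1$. Let $\sigma$ be uniform on $\{\pm1\}^k$. We construct a short description of $\sigma$ that reveals a constant fraction of its $k$ bits.

*Step 1: Checkpoints.* Let $(\theta_p)$ and $(\theta'_p)$ be independent exponential variables of mean one, independent of $\sigma$. The *rounded value* of $\sigma$ at $p$ is $\lfloor V^\sigma(p)/\rho\rfloor$. Define
$$Q(\sigma)=\{p:\theta'_p\le w_\sigma(p)/\rho\}.$$
Let $\Gamma_0$ be the set of $\sigma'$ that satisfy $Q(\sigma')=Q(\sigma)$ and have the same rounded values as $\sigma$ on this set. For $j\geq0$, define recursively
$$\bar w_j=\frac1{|\Gamma_j|}\sum_{\sigma'\in\Gamma_j}w_{\sigma'},\qquad \Lambda_j=\frac1\rho\max_{i\le j}\bar w_i,\qquad B_j=\{p:\theta_p\le\Lambda_j(p)\}.$$
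Let $\Gamma_{j+1}$ consist of those $\sigma'\in\Gamma_j$ with the same rounded values as $\sigma$ on $B_j$.

The sets $B_j$ increase, so the construction stabilizes. Denote the limits by $\Gamma,\bar w,\Lambda,B$, and write $Q=Q(\sigma)$. Then $\bar w\le\rho\Lambda$ and $B=\{p:\theta_p\le\Lambda(p)\}$.

For fixed $(\theta,\theta')$, induction shows that, as $\sigma$ varies, the sets $\Gamma_j$ are the cells of successively finer partitions of $\{\pm1\}^k$. Indeed, $B_j$ is constant on each cell of the $j$-th partition. Hence $\bar w_j(p)$ is a $[0,1]$-valued martingale with mean $a_p=\mathbb E w_\sigma(p)$. Doob's maximal inequality gives
$$\rho\,\mathbb E\Lambda(p)\le\int_0^1\min\{1,a_p/x\}\,dx=a_p\log(e/a_p).$$
The right side is increasing and concave in $a_p\in[0,1]$, and $\sum_p a_p\le1$. Therefore
$$\sum_p\mathbb E\Lambda(p)\le\rho^{-1}\log(e\nu). \tag{A.2}$$

*Step 2: Checkpoints are few, and they hit heavy sets.* Fix $\sigma$, $\theta'$ and a set $\Omega$ of points. Rerun the construction with $\theta_p=\infty$ for $p\in\Omega$, and call the resulting intensity $\Lambda^\Omega$. It is independent of $(\theta_p)_{p\in\Omega}$.

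The two runs agree until a point of $\Omega$ is selected. Consequently, $B\cap\Omega=\emptyset$ if and only if $\theta_p>\Lambda^\Omega(p)$ for all $p\in\Omega$, and in that case $\Lambda=\Lambda^\Omega$. Conditioning on $\Lambda^\Omega$ yields
$$\mathbb P\Big(B\cap\Omega=\emptyset,\ \sum_{p\in\Omega}\Lambda(p)\ge x\ \Big|\ \sigma,\theta'\Big)\le e^{-x}. \tag{A.3}$$
Directly from the definition of $Q$,
$$\mathbb P\Big(Q\cap\Omega=\emptyset,\ \sum_{p\in\Omega}w_\sigma(p)/\rho\ge x\ \Big|\ \sigma\Big)\le e^{-x}. \tag{A.4}$$

Now take $\Omega=\{p\}$. If $p\in B$, then $\Lambda(p)\ge\theta_p$, and otherwise $\Lambda(p)=\Lambda^{\{p\}}(p)$. Thus
$$\mathbb E\Lambda(p)\ge\mathbb E\min\{\theta_p,\Lambda^{\{p\}}(p)\}=\mathbb E\big[1-e^{-\Lambda^{\{p\}}(p)}\big]=\mathbb P(p\in B).$$
By (A.2), $\mathbb E|B|\le\rho^{-1}\log(e\nu)$. Also $\mathbb E|Q|\le\rho^{-1}$.

Given $(\theta,\theta')$, the cell $\Gamma$ is determined by $Q$, $B$ and the rounded values on them. These data have a prefix code of length at most $C(1+|Q|+|B|)\log(e\nu/\rho)$. Writing $\mathrm{Ent}$ for Shannon entropy in bits, we obtain
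$$\mathrm{Ent}(\Gamma\mid\theta,\theta')\le C\delta^{-1}\log^3(e\nu/\delta). \tag{A.5}$$

*Step 3: Functions in one cell are close.* Given $(\sigma,\theta,\theta')$, draw $\sigma'$ uniformly from $\Gamma$. The pair $(\sigma,\sigma')$ is exchangeable.

Fix a point $p$. From $p$, run an optimal policy for $h+u^\sigma$, chosen as a function of $\sigma$ alone, using fresh randomness. Let $\omega$ be the set of points visited strictly before the path reaches $Q\cup B$ or time $H$.

Along this path, the Bellman equation holds with equality for $V^\sigma$ and gives a lower bound for $V^{\sigma'}$. At the stopping point the two functions differ by at most $\rho$. Subtracting cancels $h$ and gives
$$\big(V^\sigma(p)-V^{\sigma'}(p)\big)^+\le\rho+\mathbb E_{\rm path}\sum_{p'\in\omega}\big(w_\sigma(p')+w_{\sigma'}(p')\big).$$
Averaging over $\sigma'$ replaces $w_{\sigma'}$ by $\bar w\le\rho\Lambda$.

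Given $\sigma$, the unstopped path is independent of $(\theta,\theta')$ and has at most $H$ nonempty prefixes. Apply (A.3) and (A.4) to each prefix. Each of the sums $\sum_\omega\Lambda$ and $\sum_\omega w_\sigma/\rho$ then has expectation at most
$$\int_0^\infty\min\{1,He^{-x}\}\,dx=1+\log H.$$
Hence $\mathbb E(V^\sigma(p)-V^{\sigma'}(p))^+\le\rho(3+2\log H)=\delta/4$.

*Step 4: Counting information.* If $\sigma_j=1$ and $\sigma'_j=-1$, then $V^\sigma(p_j)-V^{\sigma'}(p_j)\ge2\delta$. Markov's inequality and exchangeability give $\mathbb P(\sigma_j\ne\sigma'_j)\le1/4$. The binary entropy of $1/4$ is less than $0.82$, so $\mathrm{Ent}(\sigma\mid\sigma')\le0.82k$. By data processing,
$$0.18k\le I(\sigma;\sigma')\le I(\sigma;\Gamma,\theta,\theta')\le\mathrm{Ent}(\Gamma\mid\theta,\theta').$$
Together with (A.5), this proves (A.1). **Q.E.D.**

## B Proof of Lemma 3.2

Let
$$\Sigma=\sum_{i,t}\big[P_t(Y_{t+1}^2)-(P_tY_{t+1})^2\big](s^i_t,a^i_t)$$
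be the total conditional variance. Since $Y_H=0$,
$$\sum_{i,t}P_t(Y^2_{t+1})(s^i_t,a^i_t)=\sum_{i,t}Y^2_{t+1}(s^i_{t+1})-M(Y^2)\le\sum_{i,t}Y_t^2(s^i_t)-M(Y^2).$$
Using $|y^2-z^2|\le2\delta|y-z|$ on $[-\delta,\delta]$, we get
$$\Sigma\le2\delta\,\mathrm{Dr}(Y)-M(Y^2). \tag{B.1}$$

Set $\lambda=\eta/\delta$ and $\widetilde Y=Y-4\lambda Y^2$. The map $y\mapsto y-4\lambda y^2$ is $2$-Lipschitz on $[-\delta,\delta]$. So each summand of $M(\widetilde Y)$ is at most $4\delta$ in absolute value, and its conditional variance is at most four times that of the corresponding summand of $M(Y)$.

We have $4\lambda\delta\le1$, and $e^z\le1+z+z^2$ for $|z|\le1$. Since the agents move conditionally independently, it follows that
$$\mathbb E\exp\big(\lambda M(\widetilde Y)-4\lambda^2\Sigma\big)\le1.$$
Thus, with probability at least $1-e^{-x}$,
$$M(Y)-4\lambda M(Y^2)\le4\lambda\Sigma+x/\lambda.$$
Substituting (B.1) cancels $M(Y^2)$ and gives the claim. **Q.E.D.**

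## C Proof of Theorem 3.3

*Step 1: Duality.* Define
$$\mathcal U=\{u'+\beta g:\|u'\|_1\le1,\ |\beta|\le d/N\},\qquad v(u)=\sum_sn_0(s)V^u_0(s).$$
Then $\|x\|_g=\max_{u\in\mathcal U}\langle u,x\rangle$. By the minimax theorem and (2.2),
$$\min_m\|n-m\|_g=\max_{u\in\mathcal U}\{\langle u,n\rangle-v(u)\}, \tag{C.1}$$
where $m$ ranges over flows with the given initial counts.

On the event $\|n\|_\infty\le d$, every $u\in\mathcal U$ satisfies $\langle|u|,n\rangle\le2d$. The maximum in (C.1) is nonnegative, so on this event it may be restricted to the deterministic set
$$\mathcal U_0=\{u\in\mathcal U:v(u)\le2d\}.$$
Put $Z=\sup_{u\in\mathcal U_0}M(V^u)$. It is finite, and it is nonnegative because $0\in\mathcal U_0$.

The Bellman gap $\phi^u_t(s,a)=V_t^u(s)-u_t(s,a)-P_tV^u_{t+1}(s,a)$ is nonnegative. Summing along the agents' paths gives
$$\langle u,n\rangle+\langle\phi^u,n\rangle=v(u)+M(V^u).$$
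Hence, on the event $\|n\|_\infty\le d$, the quantity (C.1) is at most $Z$. Moreover, for $u\in\mathcal U_0$,
$$\mathrm{Dr}(V^u)\le\langle|u|+\phi^u,n\rangle\le v(u)+M(V^u)+2\langle|u|,n\rangle\le Z+6d. \tag{C.2}$$

*Step 2: Nets.* Let $\delta_k=2^{1-k}$, and let $K$ be the least integer with $\delta_K\le1/(NH)$. Then $1\le K\le C\ell$.

The function $V^{u'+\beta g}$ is $1$-Lipschitz in $\beta$. Apply Lemma 3.1 with $h=\beta g$ on a grid of values of $\beta$. This shows that $\mathcal V=\{V^u:u\in\mathcal U_0\}$ has deterministic $\delta_k$-nets $\mathcal V_k$ with
$$\log|\mathcal V_k|\le C\ell^5/\delta_k,\qquad 1\le k\le K.$$
Starting from covers of half the radius, we may choose $\mathcal V_k\subset\mathcal V$. Let $\mathcal V_0=\{0\}$.

Set $\eta=\min\{1/(32K),\sqrt{\ell^5/d}\}$. Apply Lemma 3.2, with $x=C\ell^5/\delta_k$, to every difference $W-W'$ such that $W\in\mathcal V_k$, $W'\in\mathcal V_{k-1}$ and $\|W-W'\|_\infty\le3\delta_k$. By a union bound, with probability at least $1-1/N$ all these differences satisfy
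$$M(W-W')\le8\eta\big(\mathrm{Dr}(W)+\mathrm{Dr}(W')\big)+C\ell^5/\eta. \tag{C.3}$$

*Step 3: Chaining.* Suppose that (C.3) holds and $\|n\|_\infty\le d$. For $V\in\mathcal V$, choose $W^k\in\mathcal V_k$ within $\delta_k$ of $V$. Then
$$V=\sum_{k=1}^K(W^k-W^{k-1})+(V-W^K),\qquad |M(V-W^K)|\le2NH\delta_K\le2.$$
By (C.2) and (C.3),
$$Z\le16K\eta(Z+6d)+CK\ell^5/\eta+2.$$
Since $16K\eta\le1/2$, the term in $Z$ can be absorbed, and
$$Z\le CK(\eta d+\ell^5/\eta)\le C\big(\ell^{7/2}\sqrt d+\ell^7\big).$$
This bounds (C.1) by $\Delta$. **Q.E.D.**

## D Proofs of Proposition 4.1 and Theorem 5.1

### D.1 Proof of Proposition 4.1

Let $b=2|\mathcal A|\Delta=\varepsilon\kappa^2d/4$ and $m'=(1-\varepsilon)m$. Call an array $n'\geq0$ *close* if $\|n'-m'\|_\infty\le\Delta$ and its total mass at each time is at most $N$. A close array satisfies
$$|n'_t(s,a)-(1-\varepsilon)n_t(s,a)|\le2\Delta,\qquad |n'_t(s)-(1-\varepsilon)n_t(s)|\le b. \tag{D.1}$$

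*Step 1: Feasibility.* Let $n'$ be close. If $n_t(s)\ge\kappa d/2$, then $b\le\varepsilon n_t(s)/2$. Otherwise $n'_t(s)\le\kappa d/2+b\le\kappa d$. In both cases,
$$n'_t(s)\le\max\{(1-\varepsilon/2)n_t(s),\kappa d\}\le d. \tag{D.2}$$

We claim that
$$m_t(\cdot\mid s)\in F_t(s,n'_t)\quad\text{for all }t,s. \tag{D.3}$$
If $n'_t(s)\le\kappa d$, this is Assumption 2.2(i). Otherwise $n_t(s)>\kappa d$ by (D.2). With $f$ as in (4.1), we have $\|m_t(s,\cdot)-n_t(s)f\|_1\le b$, and hence $|m_t(s)-n_t(s)|\le b$. Therefore
$$\|m_t(\cdot\mid s)-f\|_1\le\frac{2b}{\kappa d}=\frac{\kappa\varepsilon}2.$$
Now (D.3) follows from (D.2) and Assumption 2.2(ii). Taking $n'=m'$ shows that $m'$ is feasible.

*Step 2: Rewards.* Put $\tilde r_t(s,a,x)=r_t(s,a,x)-r_t(s,a,0)$. Then $R(x)=\langle g,x\rangle/N+\widetilde R(x)$, where $\widetilde R$ is defined like $R$ with $\tilde r$ in place of $r$.

For close $n'$, suppress $t$ and the arguments $(s,a)$, and write
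$$\sum_{s,a}\big[n'\tilde r(n')-(1-\varepsilon)n\,\tilde r(n)\big]=\sum_{s,a}n'\big[\tilde r(n')-\tilde r(n)\big]+\sum_{s,a}\big[n'-(1-\varepsilon)n\big]\tilde r(n).$$
By (D.1), the occupancies of $n$ and $n'$ differ by at most $\varepsilon d+b\le2\varepsilon d$. So the first sum on the right is at most $2L\varepsilon N$ in absolute value.

For the second sum, use $|\tilde r_t(s,a,n_t)|\le(L/d)\sum_{y\in\mathcal N_s}n_t(y)$. Each state lies in at most $D$ neighborhoods, so this sum is at most $bLDN/d\le LD\varepsilon N$ in absolute value. Consequently,
$$\widetilde R(n')\ge(1-\varepsilon)\widetilde R(n)-3LD\varepsilon. \tag{D.4}$$
Since $\|n-m\|_g\le\Delta\le\varepsilon d$, we also have
$$\langle g,m'\rangle/N\ge(1-\varepsilon)\langle g,n\rangle/N-\varepsilon. \tag{D.5}$$
Adding these with $n'=m'$ gives $R(m')\ge R(n)-(2+3LD)\varepsilon$.

*Step 3: Execution.* Consider an ideal system in which agents enter as under $\pi^m$ and then independently execute actions drawn from $m_t(\cdot\mid s)$. Each of its counts $n'_t(s,a)$ is a sum of independent indicators with mean $m'_t(s,a)\le d+\Delta$. By Bernstein's inequality, $n'$ fails to be close with probability at most
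$$2H|\mathcal S||\mathcal A|\exp\Big(-\frac{\Delta^2}{2d+3\Delta}\Big)\le\frac1N.$$

The real system under $\pi^m$ can be coupled to agree with the ideal one for as long as (D.3) holds. By Step 1, when $n'$ is close the two systems agree at all times and no state overflows. Thus $J(\pi^m)\geq\mathbb E[R(n')\mathbf 1\{n'\text{ is close}\}]$.

We have $\mathbb E\langle g,n'\rangle=\langle g,m'\rangle$, $0\le\langle g,n'\rangle\le N$ and $\widetilde R(n)\le1$. So (D.4) and (D.5) give
$$J(\pi^m)\ge R(n)-(2+3LD)\varepsilon-2/N.$$
Since $1/N\le\varepsilon$, the proposition follows. **Q.E.D.**

### D.2 Proof of Theorem 5.1

All values lie in $[0,1]$, so assume $\mathcal E<1$. For $C$ large, this implies $d\ge\ell^7$, $\varepsilon\le1$ and $4(1+LD)\varepsilon+2/N\le\mathcal E$.

Run a centralized policy $\Pi$. Given the chosen actions, the executed actions in a state $s$ are independent, and their average law lies in $F_t(s,n_t)$. By Hoeffding's inequality and a union bound, with probability at least $1-1/N$, condition (4.1) holds at every $(t,s)$ with $n_t(s)\le d$.

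Conditionally on the entry decisions, the agents and their executed actions form a controlled population, so Theorem 3.3 applies. Hence, with probability at least $1-2/N$, either the run overflows, or $n$ is a record and the flow $m$ of Algorithm 1 satisfies $\|n-m\|_g\le\Delta$. Applying Proposition 4.1 and taking expectations gives
$$\min\{\mathbb E[J(\pi^m)],\,V^{\rm MF}\}\ge J(\Pi)-\mathcal E.$$
Taking the supremum over $\Pi$ shows that both $V^{\rm loc}$ and $V^{\rm MF}$ are at least $V^{\rm cen}-\mathcal E$.

Conversely, every feasible flow $m$ is a record. Proposition 4.1 with $n=m$ gives $V^{\rm cen}\ge V^{\rm loc}\ge V^{\rm MF}-\mathcal E$. **Q.E.D.**

## E Proof of Proposition 5.3

**(a)** The states are a hub, a work site and an absorbing trap. All agents start at the hub. At even times, action $1$ leads from the hub to work; in all other cases an agent at the hub stays there. From work, action $1$ leads back to the hub and action $0$ leads to the trap.

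Congestion is as in Example 2.3. With $X$ agents at work, the capacity there is $N/2$ if $X\le N/2$, and $N/4$ otherwise. The other capacities equal $N$. The reward is $1/2$ at the hub, $\frac12+\frac12\min\{1,N/(2X)\}$ at work, and $0$ in the trap.

A two-step round that starts with $k$ agents at the hub earns $k+\frac12\min\{X,N/2\}\le5N/4$ in total. A central controller attains $5N/4$ in every round by sending exactly $N/2$ agents to work.

Under a local policy, given the past, $X\sim\mathrm{Bin}(k,p)$ for some $p$. Let $x=c_1\sqrt{N\log H}$, with $c_1\le1/10$ a small constant, so that $x\le N/10$. Call a round *risky* if $k\ge0.9N$ and $kp\ge N/2-x$. Any other round loses at least $x/2$ in conditional expectation.

In a risky round, the standard lower bound on binomial tails gives $\mathbb P(X>N/2)\ge ce^{-Cx^2/N}$. When $X>N/2$, each worker is trapped independently with probability at least $1/2$. So with probability at least $1/2$, more than $N/4$ agents are lost, and no later round is risky.

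The expected number of risky rounds is therefore at most $Ce^{Cx^2/N}\le C\sqrt H\le H/4$. There are $H/2$ rounds in all, so $V^{\rm cen}-V^{\rm loc}\ge x/(8N)$.

**(b)** All agents start at an origin, where the two actions lead irreversibly to two sites. At a site $s$, action $1$ means staying and action $0$ leads to an absorbing trap. Action $1$ is replaced by action $0$ with probability $|n(s)/N-1/2|$. The reward is $\min\{1,N/(2n(s))\}$ at a site and $0$ elsewhere. A central controller splits the agents equally and obtains $1-1/H$.

Under a local policy, one of the sites receives $\mathrm{Bin}(N,p)$ agents with $p\le1/2$. For large $N$, its deficit $\xi=N/2-n(s)$ is at least $N^{1/3}$ with probability at least $1/3$.

While $\xi\le N/4$, the number of agents leaving this site in one step dominates a binomial variable of mean at least $\xi/4$. By Chernoff's bound, the deficit grows by a factor of at least $9/8$, except with probability $e^{-\xi/32}$. It therefore reaches $N/4$ within $\mathcal O(\log N)$ steps with conditional probability $1-o(1)$. From then on, the reward per agent is at most $3/4$ in each step. Thus
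$$V^{\rm cen}-V^{\rm loc}\ge\frac1{12}-o(1)-\mathcal O\Big(\frac{\log N}H\Big),$$
which is at least $1/20$ for large $N$ and $H\ge C\log N$. **Q.E.D.**
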